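\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\TOT}{\mathrm{TOT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}

\title{The Computational Price of Bounded Regret\\ with Correlated Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the correlated bandit model of Gupta, Chaudhari, Joshi and Ya\u{g}an, in which the player knows upper bounds, called pseudo-rewards, on the mean reward of each arm given the reward of another. They asked for a practical algorithm whose regret is bounded whenever bounded regret is possible. For real-valued rewards we prove that no such algorithm exists, however much time it is given. There is one table of continuous piecewise-quadratic pseudo-rewards on which every computable uniformly good policy has logarithmic regret, infinitely often, at an instance where bounded regret is possible. For finitely many reward values we give an algorithm that achieves bounded regret whenever possible in polynomial time per round. The leading term of its regret bound is the Lai--Robbins bound with the horizon replaced by the running time of a pairwise optimization problem. For binary rewards this is optimal, including the constant: a smaller regret bound is equivalent to a faster algorithm for weighted Max-Cut.
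\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

\textbf{Classical Multi-Armed Bandits.} A player repeatedly pulls one of $K$ arms with unknown means $\mu_1,\dots,\mu_K$. Let $\mu^*$ be the largest mean, $\Delta_k=\mu^*-\mu_k$, and let $d(p,q)$ be the relative entropy between Bernoulli distributions. For Bernoulli rewards, the optimal regret over $T$ rounds is asymptotic to $\LR\cdot\log T$ \cite{LR85}, where
\[
\LR=\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\mu_k,\mu^*)} .
\]
KL-UCB guarantees this rate for all rewards in $[0,1]$ \cite{GC11}.

\medskip\noindent
\textbf{Correlated Multi-Armed Bandits.} Gupta, Chaudhari, Joshi and Ya\u{g}an \cite{GCJY} give the player a table of \emph{pseudo-rewards} $s_{\ell,k}$, with the promise that
\begin{equation}\label{eq:pseudo}
\E[R_\ell\mid R_k]\le s_{\ell,k}(R_k)\qquad\text{for all }\ell\ne k .
\end{equation}
Samples of the optimal arm $k^*$ then bound the means of the other arms. Their algorithm C-UCB pulls arm $k$ only $O(1)$ times if $\E[s_{k,k^*}(R_{k^*})]<\mu^*$, and they call such an arm non-competitive.

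This test uses one entry of the table at a time. Their Appendix F shows that the entries taken together can rule out further arms. It poses the open problem of finding a practically feasible algorithm that achieves bounded regret whenever possible, and names multiple reward values and more than two arms as the difficulties. We show that this problem is governed by computation, and we determine what the computation costs in regret.

\subsection{An Illustrative Example}

Consider five ads whose rewards are clicks. Ad 1 has click rate $0.6$ and ad 2 is a new candidate. Ads $3,4,5$ address separate niches. For distinct $u,v\in\{3,4,5\}$ we know that $s_{v,u}(1)=0$, $s_{v,1}\equiv1/2$ and $s_{2,v}(0)=2/5$. All other entries equal $1$.

C-UCB regards ad 2 as competitive. Even if we couple each pair of ads separately, $\mu_2$ can be as large as $0.7$. However, every user ignores at least two niche ads, and $\Pr(R_2=1,R_v=0)\le\frac23\Pr(R_2=0)$ for each $v$. Summing over $v$ gives $2\mu_2\le2(1-\mu_2)$. Hence $\mu_2\le1/2$, and ad 2 needs no exploration.

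This argument used the fact that the niches form a triangle. For a general graph of niches, the same question is a coloring problem. A player who has not solved that problem cannot safely stop exploring ad 2.

\subsection{Main Contributions and Organization}

\textbf{i) No algorithm exists for real-valued rewards.} We construct one table of continuous piecewise-quadratic pseudo-rewards, and a family of instances on which some uniformly good policy has bounded regret. Every \emph{computable} uniformly good policy has $\limsup_T\E[\Reg(T)]/\log T\ge(1-\eps)\LR$ on one of these instances (Theorem~\ref{thm:real}). This needs no complexity assumption, and it answers the open problem negatively in the general model.

\medskip\noindent
\textbf{ii) An algorithm for finitely many reward values.} Our algorithm J-UCB takes polynomial time per round and has bounded regret whenever that is possible (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). If a pairwise function of the $K$ rewards can be minimized in time $\Lambda$, the leading term of its regret bound is $\LR\cdot\log\Lambda$. With $m$ reward values, this is at most $0.8\,\LR\cdot K\log m$.

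\medskip\noindent
\textbf{iii) A matching lower bound.} For binary rewards, efficient policies can achieve the leading term $\LR\cdot\lambda(K)$ if and only if weighted Max-Cut on $n$ vertices can be solved in time about $e^{\lambda(n)}$ (Theorem~\ref{thm:equiv}). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are also well-separated instances on which efficient policies have regret $\Omega(K\log T)$ at polynomial horizons, while an inefficient policy has regret $O(1)$ (Theorem~\ref{thm:np}).

\medskip
Section~\ref{sec:model} gives the model, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:regret} the results. Full proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Correlated Multi-Armed Bandit Model}

There are $K\ge2$ arms with rewards in $\cR\subseteq[0,1]$. A \emph{table} $s$ consists of functions $s_{\ell,k}:\cR\to[0,1]$ for $\ell\ne k$. Entries that we do not specify equal $1$. An \emph{instance} is a distribution $P$ on $\cR^K$ that satisfies \eqref{eq:pseudo} almost surely. The instances of a table form a convex set. We write $P_k$ for the law of arm $k$ and $\Dmin$ for the smallest positive gap.

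In each round a fresh reward vector is drawn from $P$, and the player sees only the coordinate it pulls. If $n_k(T)$ counts the pulls of arm $k$ in $T$ rounds, then $\Reg(T)=\sum_k\Delta_kn_k(T)$. Logarithms are natural.

\begin{defn}[Bounded Regret Is Possible]
A policy is \emph{uniformly good} for $s$ if $\E[\Reg(T)]=o(T^\alpha)$ for every instance and every $\alpha>0$. \emph{Bounded regret is possible} at $P$ if some uniformly good policy has $\sup_T\E_P[\Reg(T)]<\infty$.
\end{defn}

A policy is \emph{computable} if a randomized Turing machine implements it on all histories with rational rewards.

\subsection{Special Case: Finitely Many Reward Values}

Suppose that $\cR$ consists of $m\ge2$ rationals and that the table is rational. Let $L\ge\max(K,m)$ be the number of bits used to list $\cR$ and all entries. We now treat the table as an input to the policy.

\begin{defn}[Efficient and Polynomially Good Policies]
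A randomized policy is \emph{efficient} if it uses $\mathrm{poly}(L,\log t)$ steps in round $t$ on every history. It is \emph{polynomially good} if for every $\alpha>0$ there is a $C$ such that $\E[\Reg(T)]\le(L/\Dmin)^CT^\alpha$ for all tables, all instances with a suboptimal arm, and all $T$.
\end{defn}

UCB has both properties. The second prevents a policy from ignoring the best arm for exponentially many rounds.

An instance is \emph{$\Delta$-regular} if its optimal arm is unique, $\Dmin\ge\Delta$ and $\mu^*\le1-\Delta$. Condition \eqref{eq:pseudo} says that $\E_P[h]\le0$ for every $h$ in
\[
\cH=\bigl\{\,x\mapsto\one\{x_k=r\}\,(x_\ell-s_{\ell,k}(r))\;:\;\ell\ne k,\ r\in\cR,\ s_{\ell,k}(r)<1\bigr\}.
\]

\subsection{Comparison with Earlier Work}

\textbf{Structured bandits.} The Graves--Lai bound \cite{GL97,CMP17} gives a necessary condition for bounded regret. Lattimore and Munos \cite{LM14} give a sufficient one. Jun and Zhang \cite{JZ20} achieve bounded regret whenever possible for finite hypothesis classes. The closest algorithm is DUSA, by Van Parys and Golrezaei \cite{VG20}. It treats convex classes on a finite alphabet and, under regularity assumptions, has finite regret when the Graves--Lai constant vanishes. It solves convex programs over the class, which here is the projection of a polytope with $m^K$ variables. Cuvelier, Combes and Gourdin \cite{CCG21} solve the Graves--Lai program in polynomial time for several semi-bandit structures. We ask what can be achieved when that program is intractable.

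\medskip\noindent
\textbf{Hardness in bandits.} Brukhim et al.\ \cite{BPDS25} simulate a learner to prove NP-hardness of finding a good action among exponentially many. Kosoy and Pathak \cite{KP26} reduce Max-Cut to learning in robust bandits. Hanneke and Yang \cite{HY23} show that learnability with infinitely many arms can be independent of ZFC. These results concern whether one can learn at all. In our setting UCB already learns efficiently, and computation determines the instance-dependent regret.

\medskip\noindent
\textbf{Pairwise correlations.} Deciding whether prescribed pairwise correlations come from a joint distribution is NP-hard \cite{Pit91}. To convert this into regret, we also need the arms' marginals to reveal nothing about the answer. To obtain the leading constant, we need about one arm per variable.

\section{The Proposed J-UCB Algorithm}\label{sec:alg}

Like the C-Bandit algorithms of \cite{GCJY}, J-UCB (joint UCB) runs a classical algorithm on a subset of the arms. It chooses the subset with a test that uses the whole table, and it spreads the work of this test over many rounds.

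\subsection{Testing an Arm Against the Whole Table}

Fix arms $i\ne j$, a distribution $\hat p$ on $\cR$, and $\eta\in(0,1]$. Let $\mathcal F$ consist of $\cH$, the functions $\pm(\one\{x_i=r\}-\hat p(r))$ for $r\in\cR$, and the function $6\sqrt\eta-(x_j-x_i)$. Define
\begin{equation}\label{eq:value}
v_j=\min_Q\max_{f\in\mathcal F}\E_Q[f],
\end{equation}
where $Q$ ranges over all distributions on $\cR^K$. Thus $v_j$ is small if some $Q$ nearly satisfies the table, nearly gives arm $i$ the law $\hat p$, and makes $j$ noticeably better than $i$.

The \emph{pairwise problem} of $s$ is to minimize $\sum_kw_k(x_k)+\sum_{k,\ell}w_{k\ell}(x_k,x_\ell)$ over $\cR^K$. The second sum is over pairs that occur in $\cH$, and all weights are integers of absolute value at most $W$. A solver has \emph{cost} $\Lambda=\Lambda(s)\ge1$ if it finds a minimizer with probability at least $2/3$ in $\Lambda\cdot(LW)^{O(1)}$ steps. Enumeration has cost $m^K$. Williams' algorithm \cite{Wil05} has cost $m^{0.791K}$, since the matrix multiplication exponent is below $2.373$. Lemma~\ref{lem:compute} uses any such solver to approximate $v_j$.

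\subsection{The J-UCB Algorithm}

The parameters are rationals $\eps\in(0,1]$ and $a\in(0,1/4]$. A \emph{checkpoint} is a round $t\ge L^4$ that is a power of two.

\medskip\noindent
\textbf{Step 1: Identify the leader.} At checkpoint $t$, let $i$ be a most-pulled arm and $\hat p$ its empirical reward distribution. Let $\eta$ be the power of $1/4$ in $[t^{-a},4t^{-a})$.

\medskip\noindent
\textbf{Step 2: Test the other arms in the background.} During rounds $t+1,\dots,2t$, execute one step per round of a computation that estimates each $v_j$, $j\ne i$, to within $\eta$. If it finishes, every arm with estimate $\hat v_j>2\eta$ is \emph{excluded} in rounds $2t+1,\dots,4t$. Otherwise no arm is excluded in those rounds.

\medskip\noindent
\textbf{Step 3: Play KL-UCB on the remaining arms.} In each round $t$, pull a non-excluded arm that maximizes, to within $1/t$, the index
\[
I_k(t)=\max\bigl\{u\in[\hat\mu_k,1]:\ n_k(t-1)\,d(\hat\mu_k,u)\le(1+\eps)\log t\bigr\}.
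\]
Here $\hat\mu_k$ is the current empirical mean, and an unpulled arm has index $1$.

\medskip
The algorithm is efficient with any solver, and it does not need to know $\Lambda$.

\section{Regret Analysis and Bounds}\label{sec:regret}

\subsection{Jointly Competitive and Non-Competitive Arms}

\begin{defn}[Jointly Competitive Arm]
Let $P$ have a unique optimal arm $k^*$. An arm $k\ne k^*$ is \emph{jointly competitive} if some instance $Q$ has $Q_{k^*}=P_{k^*}$ and $\mu_k(Q)>\mu_{k^*}(Q)$. Otherwise it is \emph{jointly non-competitive}.
\end{defn}

An arm that is non-competitive in the sense of \cite{GCJY} is jointly non-competitive. Our example shows that the converse fails.

\begin{defn}[Margin]
For finite $\cR$, let $\cP_\eta$ be the set of distributions $Q$ on $\cR^K$ with $\E_Q[h]\le\eta$ for all $h\in\cH$ and $\|Q_{k^*}-P_{k^*}\|_\infty\le\eta$. The \emph{margin} of a jointly non-competitive arm $k$ is
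\[
\gamma_k=\sup\bigl\{\eta_0\le1:\ \mu_k(Q)-\mu_{k^*}(Q)\le\sqrt\eta\ \text{ for all }\eta\le\eta_0\text{ and }Q\in\cP_\eta\bigr\}.
\]
If all suboptimal arms are jointly non-competitive, we put $\gamma=\min_k\gamma_k$.
\end{defn}

The margin is always at least $2^{-\mathrm{poly}(L)}$, even if arm $k$ can tie with $k^*$ (Lemma~\ref{lem:margin}).

\subsection{Regret Bounds}

\begin{thm}[Expected Pulls under J-UCB]\label{thm:upper}
Let $\cR$ be finite. Fix $\eps\in(0,1]$ and a solver of cost $\Lambda$. With suitable parameters, J-UCB is efficient and polynomially good, and the following hold.
\begin{enumerate}
\item[(a)] Every suboptimal arm satisfies $\limsup_T\E[n_k(T)]/\log T\le(1+\eps)/d(\mu_k,\mu^*)$.
\item[(b)] Every jointly non-competitive arm satisfies $\sup_T\E[n_k(T)]<\infty$. If the instance is $\Delta$-regular, then
\[
\sup_T\E[n_k(T)]\le\frac{(1+\eps)\log\Lambda+A\log(L/\gamma_k)}{d(\mu_k,\mu^*)},
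\]
where $A$ depends only on $\eps$, $\Delta$ and the solver.
\end{enumerate}
\end{thm}

\begin{coro}[Bounded Regret Whenever Possible]\label{cor:upper}
Let $\cR$ be finite and let $P$ have a unique optimal arm. Bounded regret is possible at $P$ if and only if no arm is jointly competitive, and J-UCB then achieves it. If such a $P$ is $\Delta$-regular, then J-UCB with Williams' solver satisfies
\[
\sup_T\E[\Reg(T)]\le\LR\cdot\bigl(0.8\,K\log m+O_\Delta(\log(L/\gamma))\bigr),
\]
which for fixed $\Delta$ is polynomial in $L$.
\end{coro}

By \emph{weighted Max-Cut} we mean computing $\max_{z\in\{\pm1\}^n}\sum_{u<v}w_{uv}z_uz_v$ for integer weights of either sign with $|w_{uv}|\le W$.

\begin{thm}[Regret Is Equivalent to the Complexity of Max-Cut]\label{thm:equiv}
Let $\lambda(n)\ge0$ be nondecreasing and computable in polynomial time, with $\lambda(n)/n$ nonincreasing. The following are equivalent.
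\begin{enumerate}
\item[(a)] For every $\eps>0$, weighted Max-Cut has a bounded-error randomized algorithm with running time $e^{(1+\eps)\lambda(n)}(nW)^{O(1)}$.
\item[(b)] For every $\eps>0$, there is an efficient, polynomially good policy for $\cR=\{0,1\}$ with the following property. For every $\Delta>0$ there is an $A$ such that
\[
\sup_T\E[\Reg(T)]\le\LR\cdot\bigl((1+\eps)\lambda(K)+A\log(L/\gamma)\bigr)
\]
on every $\Delta$-regular instance at which bounded regret is possible.
\end{enumerate}
\end{thm}

The hard instances in Theorem~\ref{thm:equiv} have constant gaps and polynomially small margins. Hardness persists when the margin is constant too.

\begin{thm}[Lower Bound with a Constant Margin]\label{thm:np}
There is a family of tables and instances with binary rewards, $L=O(K^2)$, and $\Dmin$ and $\gamma$ bounded below by a positive constant, for which the following hold.
\begin{enumerate}
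\item[(a)] One polynomially good policy has regret $O(1)$ on the whole family, uniformly in $K$ and $T$.
\item[(b)] Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every efficient, polynomially good policy and every sufficiently large integer $A$, there are members with arbitrarily large $K$ on which $\E[\Reg(T)]\ge\frac15K\log T$ at $T=K^A$.
\end{enumerate}
\end{thm}

With real-valued rewards, the loss persists at arbitrarily large horizons on a single instance.

\begin{thm}[Lower Bound for Real-Valued Rewards]\label{thm:real}
For every $\eps>0$ there is a table on $\cR=[0,1]$, with finitely many arms and continuous piecewise-quadratic entries with rational coefficients and breakpoints, and a family of finitely supported instances with $\Dmin\ge1/4$, for which the following hold.
\begin{enumerate}
\item[(a)] One uniformly good policy has regret $O(1)$ on the whole family, uniformly in $T$.
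\item[(b)] For every computable policy that is uniformly good for this table, some member of the family satisfies
\[
\limsup_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}\ge(1-\eps)\,\LR .
\]
\end{enumerate}
\end{thm}

\subsection{Proof Sketch}

\textbf{i) Waiting for a computation costs only its logarithm.} The background test starts to finish after about $\Lambda$ rounds. Until then, KL-UCB pulls arm $k$ about $\log\Lambda/d(\mu_k,\mu^*)$ times (Appendix~\ref{app:upper}).

\medskip\noindent
\textbf{ii) A policy that explores less can be used to compute.} We build tables in which certain target arms can be optimal only if a given vector lies approximately in the cut polytope. The marginals of the other arms are nearly the same in either case, so we can simulate the policy without knowing the answer. If the targets can be optimal, the policy must explore them at the Lai--Robbins rate. A policy that otherwise explores less therefore decides membership in the polytope in time proportional to the horizon (Appendix~\ref{app:binary}).

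\medskip\noindent
\textbf{iii) Real-valued pseudo-rewards can run a counter machine.} Pseudo-rewards are only upper bounds. However, the observed mean of the best arm can force equality in Jensen's inequality, which makes some arms exact functions of another. The remaining constraints say that every machine configuration that occurs has a successor that also occurs. Bounded regret is then possible exactly when a given program halts on all inputs. This property is too complex to be read from the regret of a computable policy (Appendix~\ref{app:real}).

\subsection{Discussion on Regret Bounds}

\textbf{The leading constant.} Take $\lambda(n)=cn$ in Theorem~\ref{thm:equiv}. The infimum of the achievable coefficients of $K\cdot\LR$ equals the infimum of the $c$ for which weighted Max-Cut can be solved in time $e^{cn}(nW)^{O(1)}$. It is below $0.55$. With $\lambda\equiv0$, the term in $K$ can be removed if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. If computation is free it can always be removed, because the proof of Theorem~\ref{thm:upper} then applies with $\Lambda=1$. We do not assume the exponential time hypothesis, whose refutation has recently been announced \cite{ETH26}. Theorem~\ref{thm:equiv} also covers subexponential running times.

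\medskip\noindent
\textbf{Practical feasibility.} In the worst case J-UCB excludes no arm for exponentially many rounds. Theorem~\ref{thm:np} shows that a superpolynomial delay is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the pairs with nontrivial entries form a graph of bounded treewidth, dynamic programming has cost $\Lambda=1$ and the test finishes after polynomially many rounds.

\medskip\noindent
\textbf{The scope of Theorem~\ref{thm:real}.} The table is fixed, so the policy may be tailored to it. The Graves--Lai constant is zero on the family, so no computable policy attains the Graves--Lai bound at every instance of this convex class. The hard instances lie on a boundary: the table allows the target arms to tie with the best arm. Part (b) bounds a limit superior, and we make no claim about every large horizon.

\section{Conclusion}

In the correlated bandit model, no algorithm achieves bounded regret whenever possible for real-valued rewards. For finitely many reward values, an algorithm with polynomial time per round does so. For binary rewards, the best leading term of its regret is the Lai--Robbins constant times the logarithm of the complexity of weighted Max-Cut. Two questions remain.

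\medskip\noindent
\textbf{More than two reward values.} Each constraint is linear in one of its two rewards. The optimization in \eqref{eq:value} may therefore be easier than the general pairwise problem, and we do not know the optimal dependence on $m$.

\medskip\noindent
\textbf{Tables learned from data.} Our hard tables are constructed adversarially. It would be useful to know when polynomial-size relaxations of \eqref{eq:value} suffice for tables estimated from surveys.

\appendix

\section{Standard Results from Previous Works}

We use Hoeffding's inequality, also in its maximal form, and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. For the mean $\hat\mu$ of $n$ i.i.d.\ variables in $[0,1]$ with expectation $\mu$, Chernoff's bound gives $\Pr(\hat\mu<\mu,\ n\,d(\hat\mu,\mu)>x)\le e^{-x}$. We also use $d(p,q)\ge2(p-q)^2$, and $d(p,q)\ge d(p,q')+d(q',q)$ for $p\le q'\le q$.

\begin{fact}[Change of measure \cite{LR85,GL97}]\label{fact:gl}
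Let $P,Q$ be instances such that the unique optimal arm of $P$ is suboptimal in $Q$. Every uniformly good policy satisfies
\[
\liminf_{T\to\infty}\frac{\sum_k\E_P[n_k(T)]\,\mathrm{KL}(P_k\|Q_k)}{\log T}\ge1 .
\]
\end{fact}

\begin{fact}[Optimization from membership; Theorems 14 and 15 of \cite{LSV18}, rescaled]\label{fact:lsv}
There is a constant $C$ with the following property. Let $\cB\subseteq[-1,1]^N$ be a convex body containing $\{y:\|y\|_1\le1/2\}$, let $\xi\in(0,1/10)$, and let $\delta\le(\xi/N)^C$. Suppose an oracle accepts all points of $(1-\delta)\cB$ and rejects all points outside $(1+\delta)\cB$. Then a randomized algorithm estimates $\max_{y\in\cB}\langle w,y\rangle$ to within $\xi\|w\|_2$, with probability at least $0.9$, in time polynomial in $N/\xi$ and the length of $w$.
\end{fact}

\begin{fact}[Gap 3-coloring \cite{FHKS02}]\label{fact:color}
For some rational $\eps_1\in(0,1)$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every assignment of three colors leaves at least an $\eps_1$ fraction of the edges monochromatic.
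\end{fact}

\begin{fact}[Counter machines \cite{Min67,Soa87}]\label{fact:tot}
There is a deterministic machine with finitely many counters and the following property. Its instructions are ``increment'', ``decrement if positive, otherwise branch'', and ``halt''. Let $\TOT$ be the set of $n$ such that it halts from the counter values $(i,n,0,\dots,0)$ for every $i\ge0$. Then $\TOT$ is not a $\Sigma^0_2$ set. That is, it is not of the form $\{n:\exists y\,\forall z\ \Phi(n,y,z)\}$ with $\Phi$ decidable.
\end{fact}

\section{Regret Bounds for J-UCB}\label{app:upper}

\begin{lem}\label{lem:margin}
Every jointly non-competitive arm has $\gamma_k\ge2^{-\mathrm{poly}(L)}$, for a universal polynomial.
\end{lem}

\begin{proof}
Write $i=k^*$. The linear program $\max_{Q\in\cP_0}\E_Q[x_k-x_i]$ is feasible and has value at most $0$. Its dual minimizes $z+\sum_r(y_r^+-y_r^-)P_i(r)$ over $z\in\mathbb R$ and $y\ge0$, subject to
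\[
x_k-x_i\le z+\sum_r(y_r^+-y_r^-)\one\{x_i=r\}+\sum_{h\in\cH}y_hh(x)\qquad\text{for all }x\in\cR^K .
\]
This polyhedron contains no line, so the optimum is attained at a vertex. There are $\mathrm{poly}(L)$ variables, and each constraint has $\mathrm{poly}(L)$ bits and does not involve $P$. Cramer's rule gives $\|y\|_1\le H=2^{\mathrm{poly}(L)}$ at that vertex. Taking expectations under $Q\in\cP_\eta$ gives $\mu_k(Q)-\mu_i(Q)\le H\eta$. This is at most $\sqrt\eta$ when $\eta\le H^{-2}$.
\end{proof}

\begin{lem}\label{lem:compute}
There is a constant $b\ge1$, depending only on the solver, such that at checkpoint $t$ all $v_j$ can be estimated to within $\eta$ in $\Lambda\,(L\eta^{-1}\log t)^b$ steps, with failure probability at most $t^{-2}$.
\end{lem}

\begin{proof}
We solve the game \eqref{eq:value} by multiplicative weights \cite{FS99}. Its payoffs lie in $[-7,7]$. In iteration $\tau$, let $y_\tau$ be the current distribution on $\mathcal F$, and let $x_\tau$ minimize $F_\tau=\sum_fy_\tau(f)f$ to within $\eta/2$. The function $F_\tau$ is a sum of unary and pair terms. Rounding each term to a multiple of $\eta/(8K^2)$ turns this step into a pairwise problem with $W=O(K^2/\eta)$.

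Let $\hat v_j$ be the average of $F_\tau(x_\tau)$ over $O(\eta^{-2}\log|\mathcal F|)$ iterations. Each term is at most $v_j+\eta/2$. By the regret bound for multiplicative weights, $\hat v_j\ge\max_f\E_{\bar Q}[f]-\eta\ge v_j-\eta$, where $\bar Q$ is the empirical distribution of the $x_\tau$. To obtain the failure probability, repeat each solver call $O(\log(Lt/\eta))$ times and keep the best answer.
\end{proof}

Call a checkpoint $t$ \emph{bad} if $\|\hat p-P_i\|_\infty>\eta$ or the computation returns an inaccurate estimate. The leader has at least $t/K$ samples, $\eta^2\ge t^{-1/2}$, and $K,m\le t^{1/4}$. A union bound over arms, reward values and sample sizes gives
\begin{equation}\label{eq:bad}
\Pr(t\text{ is bad})\le2Kmt\,e^{-2t^{1/4}}+t^{-2}=O(t^{-2}).
\end{equation}

\begin{lem}\label{lem:test}
Suppose checkpoint $t$ is not bad.
\begin{enumerate}
\item[(a)] An arm $j$ with $\mu_j-\mu_i\ge12t^{-a/2}$ is not excluded.
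\item[(b)] If $i=k^*$ and the computation finishes, every jointly non-competitive arm $j$ with $\gamma_j\ge16t^{-a}$ is excluded.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\mu_j-\mu_i\ge6\sqrt\eta$. Taking $Q=P$ in \eqref{eq:value} gives $v_j\le\eta$, so $\hat v_j\le2\eta$.

(b) If $j$ is not excluded, then $v_j\le3\eta$. A minimizer $Q$ in \eqref{eq:value} then lies in $\cP_{4\eta}$ and satisfies $\mu_j(Q)-\mu_i(Q)\ge6\sqrt\eta-3\eta>\sqrt{4\eta}$. This contradicts $4\eta<\gamma_j$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
Choose $a\le1/4$ with $1-2ab\ge1/(1+\eps)$. Implicit constants may depend on $\eps$ and the solver. Since $\eta^{-1}\le t^a$ and $\log t=O(t^a)$, the computation at checkpoint $t$ finishes whenever
\begin{equation}\label{eq:finish}
\log t\ge(1+\eps)\log\Lambda+O(\log L).
\end{equation}

Fix a suboptimal arm $k$ and $0<\xi\le\Dmin/6$. Put $d_\xi=d(\mu_k+\xi,\mu^*-2\xi)$, and let $K^*$ be the number of optimal arms. Let $\tau_k\le\infty$ be the last round in which $k$ is not excluded. Following the usual analysis of KL-UCB \cite[Chapter 10]{LS20}, we sort the rounds $t\le T$ in which $k$ is pulled into five kinds.
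\begin{enumerate}
\item \emph{All optimal arms are excluded.} The leader is never excluded, so the leader at the relevant checkpoint is suboptimal. By Lemma~\ref{lem:test}(a), that checkpoint is bad or is smaller than $(12/\Dmin)^{2/a}$. By \eqref{eq:bad}, the expected number of these rounds is $O(\Dmin^{-2/a})$.
\item \emph{Some optimal arm has index below $\mu^*-\xi$.} If that arm has $n$ samples, then $\hat\mu<\mu^*$ and $n\,d(\hat\mu,\mu^*)>(1+\eps)\log t+2n\xi^2$. Summing Chernoff's bound over $n$, $t$ and the optimal arms gives $O(K^*\xi^{-2})$ such rounds in expectation.
\item \emph{Either $t<1/\xi$ or $k$ has not been pulled.} There are at most $1+1/\xi$ such rounds.
\item \emph{The estimate satisfies $\hat\mu_k>\mu_k+\xi$.} Hoeffding's inequality gives $O(\xi^{-2})$ such rounds in expectation.
\item \emph{None of the above.} Then $I_k(t)\ge\mu^*-2\xi$, so $1\le n_k(t-1)\le(1+\eps)\log(t)/d_\xi$.
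\end{enumerate}
Therefore
\begin{equation}\label{eq:pulls}
\E[n_k(T)]\le\frac{(1+\eps)\,\E[\log\min(T,\tau_k)]}{d_\xi}+O\bigl(K^*\xi^{-2}+\Dmin^{-2/a}\bigr).
\end{equation}
Taking $\xi=\Dmin/6$ shows that J-UCB is polynomially good. Letting $T\to\infty$ and then $\xi\to0$ proves (a).

For (b), we have $K^*=1$. Suppose $\Dmin\ge\Delta$. If the leader at checkpoint $t$ is not $k^*$, at least $t/2$ pulls were suboptimal. By \eqref{eq:pulls} and Markov's inequality, this has probability $O_\Delta(K\log t/t)=O_\Delta(t^{-1/2})$.

Let $t_0$ be the first checkpoint that satisfies \eqref{eq:finish} and $16t_0^{-a}\le\gamma_k$. By Lemma~\ref{lem:test}(b), each checkpoint $t\ge t_0$ fails to exclude $k$ with probability $O_\Delta(t^{-1/2})$. Summing over checkpoints,
\[
\E[\log\tau_k]\le\log(2t_0)+\sum_{t\ge t_0}O_\Delta(t^{-1/2})\log(4t)\le(1+\eps)\log\Lambda+O_\Delta(\log(L/\gamma_k)).
\]
This is finite by Lemma~\ref{lem:margin}, so \eqref{eq:pulls} is bounded in $T$.

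On $\Delta$-regular instances, $(\mu_k,\mu^*)$ lies in a compact set on which $d$ is continuous, positive and bounded. Hence some $\xi=\xi(\eps,\Delta)$ gives $d_\xi\ge d(\mu_k,\mu^*)/(1+\eps)$, and the additive term in \eqref{eq:pulls} can be absorbed into $A$. This proves (b) with $(1+\eps)^3$ in place of $1+\eps$. Running the algorithm with a parameter at most $\eps/7$ completes the proof. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:upper}.}
Suppose $Q$ shows that arm $k$ is jointly competitive. For small $q>0$, the instance $Q'=(1-q)Q+qP$ also shows this, and $\mathrm{KL}(P_\ell\|Q'_\ell)\le\log(1/q)$ for every arm $\ell$. The divergence for arm $k^*$ is zero, so Fact~\ref{fact:gl} forces logarithmic regret. The remaining claims follow from Theorem~\ref{thm:upper} with $\eps=0.01$ and from Lemma~\ref{lem:margin}. \qed

\section{Lower Bounds for Binary Rewards}\label{app:binary}

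\subsection{Using a Policy as a Decision Procedure}

Fix an efficient, polynomially good policy, and rationals $0<\mu<\mu'<1$ and $\beta\in(0,1)$. Put $D=d(\mu,\mu')$.

A \emph{trial} consists of a binary table and a rational vector $\nu$ of means. Its arms are arm $1$, a nonempty set $J$ of \emph{targets}, and a set $V$ of \emph{auxiliary} arms. For some $0<g\le(\mu'-\mu)/2$, we require
\[
\nu_1=\mu'-g,\qquad\nu_j=\mu\quad(j\in J),\qquad\tfrac18\le\nu_v\le\nu_1-\tfrac18\quad(v\in V).
\]
The vector $\nu$ need not come from an instance of the table.

A trial is \emph{open} if for every $j\in J$ there is an instance $Q^j$ with the following means. Arm $j$ has mean $\mu'$, each $v\in V$ has mean within $K^{-3}$ of $\nu_v$, and every other arm $k$ has mean $\nu_k$. A trial is \emph{quiet} at horizon $T$ if the policy, given the table and Bernoulli rewards with means $\nu$, has
\[
\E[\Reg(T)]\le\beta\,|J|\,\frac{\nu_1-\mu}{D}\,\log T .
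\]

\begin{lem}\label{lem:sim}
There are constants $A_0,K_0$ and a randomized procedure with the following property. Given a trial with $K\ge K_0$ and a horizon $(L/g)^{A_0}\le T\le2^K$, it accepts open trials and rejects quiet ones, each with probability at least $2/3$. Its running time is $T$ times a polynomial in the length of the trial.
\end{lem}

\begin{proof}
Put $\zeta=(1-\beta)/4$, and choose an integer $u$ with $0\le u-(\beta+\zeta)\log(T)/D\le2$. Simulate the policy for $T$ rounds with means $\nu$. Define
\[
E_j=\{n_j(T)\le u,\ T-n_1(T)\le K^3\},\qquad E=\bigcup_{j\in J}E_j .
\]

Suppose the trial is quiet. Then $\E[\min_{j\in J}n_j(T)]\le\beta\log(T)/D$. All gaps are bounded below by a constant, so $\E[T-n_1(T)]=O(K\log T)=O(K^2)$. Markov's inequality gives
\[
\Pr(E)\ge1-\frac{\beta}{\beta+\zeta}-O(1/K)\ge\frac\zeta2\qquad\text{for }K\ge K_0 .
\]

Suppose the trial is open, and fix $j$. Consider the log-likelihood ratio of the history under $\nu$ relative to $Q^j$. Each pull of an auxiliary arm contributes at most $16K^{-3}$, so on $E_j$ these pulls contribute at most $16$. The only other contribution is $S_{n_j(T)}$, where $S_n$ is the sum over the first $n$ rewards of arm $j$. Its increments are i.i.d., bounded, and have mean $D$. By Hoeffding's maximal inequality, $\max_{n\le u}S_n\le uD+\zeta\log T$ except with probability $T^{-c}$, for a constant $c>0$. Changing measure,
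\[
\Pr(E_j)\le T^{-c}+O(T^{\beta+2\zeta})\,Q^j(E_j).
\]
Under $Q^j$, arm $1$ has gap $g=\Dmin$. On $E_j$ it is pulled at least $T/2$ times, provided $A_0\ge4$. The definition of a polynomially good policy, with $\alpha=\zeta$, gives $Q^j(E_j)\le2(L/g)^CT^{\zeta-1}/g$. Hence
\[
\Pr(E)\le K\,T^{-c}+O\bigl((L/g)^{C+1}T^{-\zeta}\bigr),
\]
which is at most $\zeta/4$ if $A_0$ is large. A constant number of independent simulations separates the two cases.
\end{proof}

\subsection{Tables for the Cut Polytope}

Let $N=\binom n2$, and let $\CUT\subseteq\mathbb R^N$ be the convex hull of the vectors $(z_uz_v)_{u<v}$ with $z\in\{\pm1\}^n$. Each of its points is the correlation vector of a random sign vector with zero means, since we may apply a random global sign. Taking $z_v=\pm z_u$ and all other signs independent shows that $\CUT$ contains the unit $\ell_1$-ball. Its gauge $G(y)=\min\{t\ge0:y\in t\cdot\CUT\}$ is therefore subadditive and satisfies $G(y)\le\|y\|_1$.

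Let $\mu'=3/4$ and $\mu=3/4-\Delta_0$, with $0<\Delta_0\le1/4$. Let $|V|=n$ be large. Take $\sigma\in(0,1/2]$ and $\delta>0$ such that $q:=8\delta/\sigma^2\le K^{-3}$, and put
\[
\kappa=\frac\delta{4n},\qquad g=\frac{\kappa\delta}{8N},\qquad\nu_v=\frac{1-q}2+\frac{q\sigma}4\quad(v\in V).
\]
For $\rho\in[-1+\sigma,1-\sigma]^N$, the \emph{trial of $\rho$} has these means and the table
\[
s_{v,u}(r)=\frac{1+(2r-1)\rho_{uv}}2,\qquad s_{v,1}(r)=\frac12,\qquad s_{j,v}(r)=\frac34+(2r-1)\kappa,
\]
for distinct $u,v\in V$ and $j\in J$. We write $z_v=2R_v-1$.

\begin{lem}\label{lem:cut}
\begin{enumerate}
\item[(a)] If $G(\rho)\le1-\delta$, the trial of $\rho$ is open.
\item[(b)] If $1+\delta<G(\rho)\le1+2\delta$, then $\nu$ is the mean vector of an instance that has no jointly competitive arm and has $\gamma\ge g/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix $j\in J$. With probability $1-\delta$, draw $z$ with zero means and correlations $\rho/(1-\delta)$, and give $R_j$ conditional mean $3/4$. With probability $\delta$, draw $z$ uniformly, and give $R_j$ conditional mean $\frac34+\frac1{4n}\sum_vz_v$. Then
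\[
\E[z_v]=0,\qquad\E[z_v\mid z_u]=\rho_{uv}z_u,\qquad\E[R_j\mid z_v]=\tfrac34+\kappa z_v .
\]
Let arm $1$ and the other targets be independent of everything else, with means $\nu_1$ and $\mu$. All constraints hold, and $|\nu_v-1/2|\le K^{-3}$.

(b) For any distribution, write $\bar z_v=\E[z_v]$ and $\tilde\rho_{uv}=\E[z_uz_v]$. The two functions in $\cH$ that belong to $s_{v,u}$ have expectations
\begin{equation}\label{eq:pair}
\tfrac14\bigl(\bar z_v-\rho_{uv}\bar z_u\pm(\tilde\rho_{uv}-\rho_{uv})\bigr).
\end{equation}
For a distribution with zero means and correlations $\rho/(1+2\delta)$, these are at most $\delta/2$. For independent $\mathrm{Bernoulli}(\sigma/4)$ rewards they are at most $-\sigma^2/16$, because $s_{v,u}\ge\sigma/2$. The mixture of these two distributions with weights $1-q$ and $q$ satisfies the constraints within $V$ and has means $\nu_v$. Adding independent targets and an independent arm $1$ gives an instance with means $\nu$.

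Now let $Q\in\cP_\eta$ with $\eta\le g/2$. By \eqref{eq:pair}, $|\tilde\rho_{uv}-\rho_{uv}|\le4\eta+|\bar z_u|+|\bar z_v|$. Since $\tilde\rho\in\CUT$,
\[
1+\delta<G(\rho)\le1+\|\rho-\tilde\rho\|_1\le1+\delta/4+2N\max_v|\bar z_v| .
\]
So $|\bar z_v|>3\delta/(8N)$ for some $v$. Adding the two constraints that belong to $s_{v,1}$ gives $\bar z_v\le4\eta\le\delta/(4N)$. Hence $\bar z_v<-3\delta/(8N)$. Adding the two constraints that belong to $s_{j,v}$ now gives, for every target $j$,
\[
\mu_j(Q)\le\tfrac34+\kappa\bar z_v+2\eta\le\tfrac34-2g\le\mu_1(Q).
\]
Every auxiliary arm has mean at most $1/2+2\eta\le\mu_1(Q)$. So no arm is jointly competitive, and $\gamma\ge g/2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:equiv}.}
\emph{(a) implies (b).} After multiplication by $4$ and the addition of one sign variable, a pairwise problem on $\{0,1\}^K$ becomes weighted Max-Cut on $K+1$ vertices with weights $O(KW)$. An optimizer can be found from optimal values by contracting one vertex at a time, with either sign. Also, $\lambda(K+1)\le\lambda(K)+\lambda(1)$. So for every $\eps>0$ there is a solver of cost $e^{(1+\eps)\lambda(K)}$. Apply Corollary~\ref{cor:upper} and Theorem~\ref{thm:upper}(b), multiply by $\Delta_k$, and sum over $k$.

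\smallskip
\emph{(b) implies (a).} Fix a rational $\eps\in(0,1/2)$ and the corresponding policy. Consider weights $w$ on $n$ vertices, with $n$ large. Put $\sigma=1/(16NW)$ and $\cB=\CUT\cap[-1+\sigma,1-\sigma]^N$. Since $(1-\sigma)\CUT\subseteq\cB\subseteq\CUT$, the maximum of $\langle w,y\rangle$ over $\cB$ is within $1/16$ of the integer we seek. By Fact~\ref{fact:lsv} with $\xi=\sigma$, it suffices to implement a membership oracle for $\cB$.

Take $|J|=\lfloor\eps n\rfloor-1$, so that $n\le K\le(1+\eps)n$. Choose an integer $1/\delta=(nW)^{O(1)}$ large enough for Fact~\ref{fact:lsv} and for $8\delta/\sigma^2\le K^{-3}$. All the trials below then have $L/g\le(nW)^{O(1)}$.

The instances in Lemma~\ref{lem:cut}(b) are $(\Delta_0/2)$-regular, and bounded regret is possible at them by Corollary~\ref{cor:upper}. Each auxiliary arm contributes at most $4$ to $\LR$. Each target contributes $(1+o(1))(\nu_1-\mu)/D$ as $n\to\infty$. Moreover $(\nu_1-\mu)/D\ge3/(32\Delta_0)$, because $D\le16\Delta_0^2/3$. We can therefore fix $\Delta_0=\Delta_0(\eps)$ so that, for large $n$,
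\[
\LR\le(1+\eps)\,|J|\,(\nu_1-\mu)/D .
\]
Choose an integer $T$ with
\[
\log T=\frac{(1+\eps)^2}{1-\eps}\,\lambda(n)+A'\log(nW)+O(1),
\]
where $A'$ is a large constant. Since $\lambda(K)\le(1+\eps)\lambda(n)$, hypothesis (b) bounds the regret on these instances by $(1-\eps)\LR\log T$. So their trials are quiet with $\beta=1-\eps^2$. Also $T\ge(L/g)^{A_0}$ if $A'$ is large. If $T>2^n$, we solve Max-Cut by enumeration. Otherwise Lemma~\ref{lem:sim} applies, and repetition makes its error probability negligible.

The oracle rejects a query $y$ outside $[-1+\sigma,1-\sigma]^N$. Otherwise it runs the procedure of Lemma~\ref{lem:sim} on the trials of
\[
\rho=(i\delta/N)\,y,\qquad i=1,\dots,N/\delta,
\]
and accepts if all of them are accepted. If $y\in(1-\delta)\cB$, all these trials are open. If $y$ lies in the box but outside $(1+\delta)\cB$, then $G(y)>1+\delta$. The gauge grows in steps of at most $\delta$ along the sequence, so some $\rho$ has $1+\delta<G(\rho)\le1+2\delta$, and its trial is quiet. The oracle is therefore correct.

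The total time is $T\cdot(nW)^{O(1)}$. Since $\eps$ was arbitrary, (a) follows. \qed

\subsection{Tables with a Constant Margin}

The next construction hides a coloring by choosing a color class at random, as in the zero-knowledge proof of \cite{GMW91}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:np}.}
Take a graph from Fact~\ref{fact:color}, and let $H$ be its Cartesian product with a triangle. Let $V$ be the vertex set of $H$, and $n=|V|$. The graph $H$ is 7-regular. A proper coloring $\chi$ of the original graph with $c\ge3$ colors gives the proper coloring $(v,i)\mapsto\chi(v)+i\bmod c$ of $H$. So $H$ is always 6-colorable, and it is 3-colorable in the first case of Fact~\ref{fact:color}.

An independent set of $H$ is a proper partial 3-coloring of the original graph. In the second case, such a coloring omits at least an $\eps_1/2$ fraction of the vertices. Every independent set of $H$ then has size at most $(1/3-\eps_0)n$, where $\eps_0=\eps_1/6$.

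Take $|J|=n$, $\mu=1/3$, $\mu'=1/2$ and $\nu_v=1/6$. Define $g$ by $\frac12-2g=\frac2{4+3\eps_0}$, so that $0<g\le1/36$. The table is
\[
s_{v,u}(1)=0\quad(uv\text{ an edge}),\qquad s_{v,1}\equiv\tfrac16,\qquad s_{j,v}(0)=\tfrac25\quad(j\in J,\ v\in V).
\]

\emph{If $H$ is 3-colorable, the trial is open.} Let $R_j$ be a fair coin. If $R_j=1$, give reward $1$ to a uniformly random color class and $0$ to the rest of $V$. If $R_j=0$, give reward $0$ to all of $V$. Then $\mu_v=1/6$ and $\E[R_j\mid R_v=0]=2/5$. Let the remaining arms be independent.

\emph{In the second case, the margin is constant.} Rewarding a random class of a 6-coloring, with independent targets and an independent arm $1$, gives an instance with means $\nu$. These instances form our family. Let $Q\in\cP_\eta$. The constraint that belongs to $s_{j,v}(0)$ gives
\[
Q(R_j=1,R_v=0)\le\tfrac23(1-\mu_j(Q))+\tfrac53\eta .
\]
For every reward vector, $\sum_vR_v\le(\frac13-\eps_0)n+\sum_{\text{edges }uv}R_uR_v$. Each of the $7n/2$ products has mean at most $\eta$. Hence
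\[
\frac1n\sum_vQ(R_j=1,R_v=0)\ge(\tfrac23+\eps_0)\,\mu_j(Q)-\tfrac72\eta .
\]
Together these give $\mu_j(Q)\le\frac12-2g+5\eta$. Also $\mu_1(Q)\ge\frac12-g-\eta$ and $\mu_v(Q)\le\frac16+2\eta$. So no arm is jointly competitive, and $\gamma\ge g/6$.

\emph{Part (b).} Take $\beta=1/2$. Since $|J|\ge K/3$, $\nu_1-\mu\ge1/12$ and $D<0.06$, a regret below $\frac15K\log T$ makes the trial quiet. If this held at $T=K^A$ for all large members of the family, Lemma~\ref{lem:sim} would solve the problem of Fact~\ref{fact:color} in randomized polynomial time.

\emph{Part (a).} Pull arm $1$. At each checkpoint with $16t^{-a}\le g/6$, run the test of Step 2 to completion. The first time some other arm is not excluded, switch permanently to a fresh copy of J-UCB.

On any instance where arm $1$ is suboptimal, Lemma~\ref{lem:test}(a) and \eqref{eq:bad} bound the expected switching time by $\mathrm{poly}(L/\Dmin)$. So the policy is polynomially good. On our family, Lemma~\ref{lem:test}(b) and \eqref{eq:bad} bound the probability of ever switching by $O(L^{-8})$. The expected regret after a switch is $O(K^2)$ by Corollary~\ref{cor:upper}. \qed

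\section{Lower Bound for Real-Valued Rewards}\label{app:real}

We first express the machine of Fact~\ref{fact:tot} by rules that act on one real number. The coding by prime powers is classical \cite{Min67}. Checking a guess in a separate branch is a device from the theory of timed games \cite{BBM06}.

\subsection{A System of Rules}

A \emph{position} is a pair $(q,x)$, where $q$ is one of finitely many states and $x\in[0,1]$. A \emph{rule} applies to the $x$ in a closed interval, called its guard. It \emph{supplies} at most one position and \emph{demands} at most two. We write the supplied position to the left of an arrow and the demanded ones to the right. The guard is $[0,1]$ unless shown.

Let $\Pi=\{p_1,p_2,\dots\}=\{2,3,\dots\}$ contain one prime for each counter. We code the counter values $(c_1,c_2,\dots)$ by $x=\prod_ip_i^{-c_i}$. The states are those of the machine, together with $\mathsf C_S$ for $S\subseteq\Pi$, $\mathsf D$ and $*$. The rules are as follows, where $q_0$ is the initial state and $p$ is the prime of the counter concerned.
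\[
\begin{array}{lll}
\text{increment:}&(q,x)\to(q',x/p)\\
\text{decrement:}&(q,x)\to(q',px),\ (\mathsf C_\Pi,px)&x\le1/p\\
\text{branch on zero:}&(q,x)\to(q'',x),\ (\mathsf C_{\Pi\setminus\{p\}},x)\\
\text{check a code:}&(\mathsf C_S,x)\to(\mathsf C_S,px)&x\le1/p,\text{ for each }p\in S\\
&(\mathsf C_S,x)\to\text{nothing}&x=1\\
\text{check the input:}&(\mathsf D,x)\to(\mathsf D,2x)&x\le1/2\\
&(\mathsf D,x)\to(*,x)\\
\text{the $*$-rule:}&(*,x)\to\text{nothing}\\
\text{source:}&\text{nothing}\to(q_0,x),\ (\mathsf D,x)
\end{array}
\]
No rule supplies the halting state. By inserting intermediate states, we may assume that the states named in each rule are distinct.

Fix $n$, and allow the $*$-rule only at $x=3^{-n}$. Let $\cL_0=\emptyset$. Let $\cL_{i+1}$ be the set of positions such that every allowed rule supplying them demands a position in $\cL_i$. These sets increase, and for each state they are finite unions of intervals. Call a position \emph{losing} if it lies in some $\cL_i$, and \emph{winning} otherwise.

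There are finitely many rules, so every winning position is supplied by an allowed rule whose demands are all winning. Thus a position is winning exactly when it has a possibly infinite \emph{derivation tree}, in which each demand of a node is supplied by one of its children.

\begin{lem}\label{lem:rules}
There is an $x>0$ at which both demands of the source are winning if and only if $n\notin\TOT$.
\end{lem}

\begin{proof}
Let $x>0$. It can be multiplied by primes only finitely often before it exceeds $1$. So $(\mathsf C_S,x)$ is winning exactly when $1/x$ is a product of primes in $S$. Likewise, $(\mathsf D,x)$ is winning exactly when $x=2^{-i}3^{-n}$ for some $i\ge0$.

At a valid code, the check demanded by a decrement is therefore winning exactly when the counter is positive. The check demanded by a branch is winning exactly when it is zero. A derivation from $(q_0,2^{-i}3^{-n})$ must follow the machine, and it exists exactly when the machine never halts on $(i,n,0,\dots,0)$.
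\end{proof}

\subsection{The Table}

The table does not depend on $n$. It has the following arms:
\begin{itemize}
\item arm $1$, a set $J$ of targets, and a \emph{master} arm $X$;
\item two \emph{derived} arms $U_q,Y_q$ for each state $q$;
\item two \emph{moment} arms $Z_k^+,Z_k^-$ for each derived arm $k$.
\end{itemize}
We use $X,U_q,Y_q,Z_k^\pm$ also for the rewards of these arms. Let $M$ be the number of derived arms, and put
\[
\theta=\frac1{M+2},\qquad\kappa=\frac1{16M},\qquad\psi(u)=2u-u^2 .
\]
The function $\psi$ is strictly increasing and strictly concave on $[0,1]$, with $u\le\psi(u)\le1$.

Choose a set $\cX\subseteq[0,1/2]$ made of disjoint closed pieces with rational endpoints. It contains an affine copy of the guard of each rule, so that a point of this piece codes the rule and a value $x$. It also contains one \emph{padding point} for each derived arm, and one \emph{null point}. Define functions $f_k$ on $\cX$ for the derived arms as follows.
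\begin{itemize}
\item If the coded rule supplies or demands $(q,y)$, then $f_{U_q}=(1+y)/4$.
\item If it demands a position with state $q$, then $f_{Y_q}=1$.
\item At the padding point of $k$, $f_k=1$.
\item All other values are $0$.
\end{itemize}
Let $f_0=(3+x)/4$ on the source piece and $f_0=3/4$ on the rest of $\cX$. Define $\varphi((1-\kappa)b+\kappa u)=u$ for $b\in\{0,1\}$ and $u\in[0,1]$. Extend all these functions to continuous, rational, piecewise-linear maps from $[0,1]$ to $[0,1]$.

For derived arms $k$, moment arms $Z$ and targets $j$, the entries are
\begin{align*}
s_{k,X}&=f_k, & s_{Z_k^+,k}(r)&=\tfrac12+\tfrac18\bigl(\psi(r)-\theta\bigr),\\
s_{j,X}&=f_0, & s_{Z_k^-,X}(r)&=\tfrac12-\tfrac18\bigl(\psi(f_k(r))+\mathrm{dist}(r,\cX)-\theta\bigr),\\
s_{X,1}&\equiv\tfrac12, & s_{1,Z}(r)&=\tfrac34+\kappa\bigl(r-\tfrac12\bigr),\\
s_{U_*,1}&=\varphi, & s_{Y_q,U_q}(r)&=\max\bigl(\tfrac45,\,1-\tfrac45r\bigr).
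\end{align*}
They are continuous and piecewise quadratic. Suppose that $X\in\cX$ and that every derived arm equals $f_k(X)$. Then the constraint from $s_{Y_q,U_q}$ says exactly that, for every Borel set $A$ of positions with state $q$,
\begin{equation}\label{eq:flow}
\Pr(X\text{ demands a position in }A)\le4\Pr(X\text{ supplies a position in }A).
\end{equation}

Put $u_n=(1+3^{-n})/4$. A law of $X$ on $\cX$ is \emph{$n$-balanced} if \eqref{eq:flow} holds, $\E[\psi(f_k(X))]=\theta$ for every derived arm $k$, and $f_{U_*}(X)$ takes values in $\{0,u_n,1\}$ and equals $u_n$ with probability $\theta$. These conditions determine the law of $f_{U_*}(X)$.

\begin{lem}\label{lem:complete}
Every $n$-balanced law extends to an instance. In it, $\mu_1=3/4$ and the law $\pi_n$ of arm $1$ depends only on $n$. The master, derived and moment arms have means at most $1/2$. Each target can be taken to be Bernoulli with any conditional mean, given $X$, that is at most $f_0(X)$.
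\end{lem}

\begin{proof}
Set each derived arm to $f_k(X)$. Given $X$, let the moment arms be independent Bernoulli variables whose means $\sigma_Z(X)$ equal their table entries. These means lie in $[1/4,3/4]$, and $\E[Z]=1/2$. Put $v_Z=\E[\sigma_Z(1-\sigma_Z)]\ge3/16$ and
\[
F=\frac34+\kappa\sum_Z\frac{Z-\sigma_Z(X)}{4v_Z}\in\Bigl[\frac58,\frac78\Bigr].
\]
Then $\E[F\mid X]=3/4$. Conditional independence gives $\mathrm{Cov}(F,Z)=\kappa/4$ for each $Z$. Since $Z$ is a fair coin, $\E[F\mid Z]=s_{1,Z}(Z)$.

Given all these variables, let $B$ be Bernoulli with mean $(F-\kappa U_*)/(1-\kappa)\in[0,1]$. Set $R_1=(1-\kappa)B+\kappa U_*$. Then $\E[R_1\mid Z]=s_{1,Z}(Z)$ and $U_*=\varphi(R_1)$. Moreover $\Pr(B=1\mid U_*)=(3/4-\kappa U_*)/(1-\kappa)$, so the law of $R_1$ depends only on $n$.

The remaining constraints hold by construction and by \eqref{eq:flow}. Finally, $X\le1/2$, and a derived arm has mean at most $\E[\psi(f_k(X))]=\theta$.
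\end{proof}

\begin{lem}\label{lem:sound}
If $n\in\TOT$, then arm $1$ is optimal in every instance in which its law is $\pi_n$.
\end{lem}

\begin{proof}
Since $\mu_1=3/4$, the entry $s_{1,Z}$ forces $\E[Z]\ge1/2$ for every moment arm. For each derived arm $k$, the entries of $Z_k^+$ and $Z_k^-$ and Jensen's inequality give
\[
\theta\le\E[\psi(R_k)]\le\E\bigl[\psi(\E[R_k\mid X])\bigr]\le\E[\psi(f_k(X))]\le\theta-\E[\mathrm{dist}(X,\cX)].
\]
Equality holds throughout. Hence $X\in\cX$ and $R_k=f_k(X)$ almost surely, and each moment arm has mean $1/2$. In particular, \eqref{eq:flow} holds.

Under $\pi_n$ we have $\E[\psi(\varphi(R_1))]=\theta$. The same use of Jensen's inequality with $s_{U_*,1}$ gives $U_*=\varphi(R_1)\in\{0,u_n,1\}$. So, almost surely, $X$ codes the $*$-rule only at $x=3^{-n}$.

We claim that $X$ demands a position in $\cL_i$ with probability zero. This is clear for $i=0$. If $X$ supplies a position in $\cL_{i+1}$ by an allowed rule, then it demands one in $\cL_i$. By induction this has probability zero, and \eqref{eq:flow} gives the claim for $i+1$.

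By Lemma~\ref{lem:rules}, the source at any $x>0$ demands a losing position. So $f_0(X)=3/4$ almost surely, and every target has mean at most $3/4$. The master, derived and moment arms have means at most $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

Define the instance $P^{(n)}$ as follows. Put mass $\theta$ on the $*$-rule at $x=3^{-n}$. Put on each padding point the mass, at most $\theta$, that makes $\E[\psi(f_k(X))]=\theta$. Put the rest on the null point. This law is $n$-balanced. Extend it by Lemma~\ref{lem:complete}, with independent fair coins as targets.

The instance $P^{(n)}$ has finite support, and its values and probabilities are rationals computable from $n$. Arm $1$ is its unique optimal arm, and all gaps are at least $1/4$. Our family is $\{P^{(n)}:n\in\TOT\}$.

\medskip\noindent
\textbf{Part (a).} We use a test with shrinking tolerance, as in \cite{Cov73}. Measure the distance between two laws $p,p'$ by $\sup_r|p(\{r\})-p'(\{r\})|$. In phase $i=1,2,\dots$, first pull arm $1$ until it has at least $i^4$ samples. If the empirical law of its first $i^4$ samples is within $1/i$ of some $\pi_n$ with $n\in\TOT$, pull arm $1$ for $2^i$ rounds. Otherwise run a fresh copy of UCB for $2^i$ rounds.

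By the DKW inequality, the empirical law is farther than $1/i$ from the true law with probability at most $2e^{-i^2/2}$. If arm $1$ has law $\pi_n$ with $n\in\TOT$, it is optimal by Lemma~\ref{lem:sound}. The regret is then at most $\sum_i2^{i+1}e^{-i^2/2}=O(1)$.

Each $\pi_n$ has an atom of mass at least $\theta/2$ at $1-\kappa+\kappa u_n$, which no other $\pi_{n'}$ has. These laws are thus purely atomic and uniformly separated, so any law outside $\{\pi_n:n\in\TOT\}$ is at positive distance from that set. For such a law of arm $1$, the test passes with probability at most $2e^{-i^2/2}$ in all late phases, and the regret is $O(\log^4T)$. The policy is therefore uniformly good.

\medskip\noindent
\textbf{Part (b).} Put $c_J=|J|/(4\,d(\frac12,\frac34))$. Each of the $3M+1$ master, derived and moment arms contributes at most $2$ to $\LR$. So $\LR\le c_J+6M+2$ on every $P^{(n)}$. Choose $|J|$ large and a rational $c>0$ with
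\[
(1-\eps)(c_J+6M+2)\le c<c_J .
\]

We first show that, for $n\notin\TOT$, every uniformly good policy satisfies
\begin{equation}\label{eq:nontot}
\liminf_{T\to\infty}\frac{\E_{P^{(n)}}[\Reg(T)]}{\log T}\ge c_J .
\end{equation}
By Lemma~\ref{lem:rules}, there is a derivation tree whose root is the source at some rational $x>0$. Give each node at depth $i$ the mass $\frac\theta2\,4^{-i}$, placed at the point of $\cX$ that codes it. The total mass is at most $\theta$. Each demand is supplied by a child with a quarter of the parent's mass, so \eqref{eq:flow} holds. Add mass on the $*$-rule at $3^{-n}$ until $f_{U_*}(X)=u_n$ has probability $\theta$. Then add padding as before. The mass used is at most $(M+2)\theta=1$, and the rest goes on the null point. This law is $n$-balanced and has $\E[f_0(X)]>3/4$.

Fix $j\in J$. Extend both this law and the law that defines $P^{(n)}$ by Lemma~\ref{lem:complete}, giving target $j$ conditional mean $f_0(X)$ and leaving the other targets as fair coins. Let $Q$ be the mixture of these two instances with weights $\delta$ and $1-\delta$, where $0<\delta<1/4$. All its reward values are rational, and $3/4<\mu_j(Q)\le3/4+\delta$.

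Arm $1$ and the other targets have the same laws under $P^{(n)}$ and $Q$. Arm $j$ has divergence at most $d(\frac12,\frac34+\delta)$, and every remaining arm has divergence at most $\log\frac1{1-\delta}$. Applying Fact~\ref{fact:gl} for each $j$ and summing gives
\[
\Bigl(d\bigl(\tfrac12,\tfrac34+\delta\bigr)+|J|\log\tfrac1{1-\delta}\Bigr)\liminf_{T\to\infty}\frac{\E_{P^{(n)}}[T-n_1(T)]}{\log T}\ge|J| .
\]
All gaps are at least $1/4$, so letting $\delta\to0$ proves \eqref{eq:nontot}.

Now fix a computable uniformly good policy, and let
\[
S=\bigl\{n:\ \text{there are a rational }c'<c\text{ and a }T_0\text{ with }\E_{P^{(n)}}[\Reg(T)]\le c'\log T\text{ for all }T\ge T_0\bigr\}.
\]
By enumerating reward histories and finite strings of random bits, we can compute rationals that increase to $\E_{P^{(n)}}[\Reg(T)]$, uniformly in $n$ and $T$. A violation of the inequality in the definition of $S$ is therefore detected by a finite computation. Hence $S$ is a $\Sigma^0_2$ set.

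By \eqref{eq:nontot}, $S\subseteq\TOT$. By Fact~\ref{fact:tot}, $S\ne\TOT$. Any $n\in\TOT\setminus S$ gives a member of our family with
\[
\limsup_{T\to\infty}\frac{\E_{P^{(n)}}[\Reg(T)]}{\log T}\ge c\ge(1-\eps)\,\LR .
\]
This completes the proof. \qed

\end{document}
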